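# Doubly robust variable selection with optimal power from a bounded number of fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tower projected covariance measure (tPCM) returns a doubly robust $p$-value for each of $p$ predictors from two machine learning fits, but loses power by splitting the sample. The conditional randomization test (CRT) can be optimally powerful, but takes order $p^2$ fits. Whether the advantages of tPCM can be kept without the cost of splitting has been an open question. We answer it with staircase PCM (sPCM), a form of cross-fitting in which each fit is denied a small group of columns in the later folds. For every learner, sPCM satisfies a finite-sample, doubly robust error bound at all significance levels. Under Gaussian noise and with a Bayes learner, a number of fits independent of $n$ and $p$ brings sPCM arbitrarily close, to first order at Bonferroni levels, to the most powerful model-X test. The prior on the nuisance regression is nonparametric, and this regression need not be consistently estimable. In that regime, we show that tests which learn only from past rows can be nearly powerless where the optimal test has power tending to one.

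## 1 Introduction

### 1.1 The variable selection problem

We observe $n$ i.i.d. rows $(\boldsymbol X_i,Y_i)$ with $\boldsymbol X_i\in\mathbb R^p$, and wish to test

$$H_j:\ Y\perp\!\!\!\perp X_j\mid \boldsymbol X_{-j},\qquad j=1,\dots,p.$$

Chakraborty, Zhang and Katsevich (2024), henceforth CZK, ask four things of a method:

1. error control when the nuisances are estimated;
2. power against multi-dimensional alternatives;
3. $O(1)$ machine learning fits and $O(p)$ resampling steps;
4. a $p$-value for each variable.

Their tPCM has all four properties, but it trains on one part of the sample and tests on the other. They identify this as its main limitation, note that cross-fitting makes the fold statistics dependent, and ask whether the four properties can be had without splitting.

### 1.2 The price of sample splitting

The loss is largest when the regression function cannot be learned consistently, as with polygenic traits. As an illustration, take a linear model with unit noise and $p/n\to t_0<1$. Least squares trained on $tn$ rows, $t>t_0$, leaves residuals of variance about $(1-t_0/t)^{-1}$. The squared $z$-score of a weak effect is then proportional to the following quantities.

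| Use of the data | Squared $z$-score | At $p=n/2$ |
|---|---|---|
| Best single split | $\max_t(1-t)(1-t_0/t)$ | 0.086 |
| Refit on the past after every row | $\int_{t_0}^1(1-t_0/t)\,dt$ | 0.153 |
| Full-sample test | $1-t_0$ | 0.500 |

Even $n$ sequential fits recover little of the loss. Each row must be tested with a fit that has seen almost all the other rows, and this creates the dependence that CZK point out.

### 1.3 An overview of existing approaches

**Refitting for each variable.** The CRT (Candès et al., 2018) with a likelihood statistic is optimal against a given alternative (Katsevich and Ramdas, 2022). At Bonferroni levels it takes order $p^2$ fits. The distilled CRT (Liu et al., 2022), PCM (Lundborg et al., 2024) and semi-knockoffs (Reyero-Lobo, Thirion and Neuvial, 2026) take order $p$ fits.

**Sharing fits across variables.** Knockoffs do not split the sample, but give no fine-grained $p$-values. The holdout randomization test (Tansey et al., 2022) and tPCM split once. Model-X betting tests (Shaer et al., 2023; Grünwald et al., 2024; Reyero-Lobo, Meziu, Arias and Grünwald, 2026) train on past rows, as in the second line of the table.

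**Calibrating dependent folds.** Ordinary cross-fitting (Chernozhukov et al., 2018) can be calibrated at a degenerate null by subsampling (Guo and Shah, 2025), which takes many refits. It can also be calibrated under a locality condition on the learner (Fava, 2026). These guarantees are asymptotic.

### 1.4 Our contributions

We divide the rows into $K$ folds and the variables into $M$ groups. To test a group on fold $k$, we train on all other folds, with that group's columns deleted from the folds after $k$. We prove three results.

- **Validity (Theorem 1).** For any learner, the fold statistics can be multiplied. The resulting $p$-values are valid in finite samples when the predictor law is known. Otherwise their error is governed by the product of the two nuisance errors, at every level.
- **Optimality (Theorem 2 and Corollary 2).** With $K$ and $M$ independent of $n$ and $p$, a Bayes learner recovers the log-likelihood ratio of the optimal CRT up to an arbitrarily small multiple of $\log p$.
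- **Past rows are not enough (Proposition 1).** No betting test trained on past rows has this property, however many fits it uses.

| | knockoffs | optimal CRT | tPCM | sPCM |
|---|---|---|---|---|
| Error control with estimated nuisances | ✓ | | ✓ | ✓ |
| Power against multi-dimensional alternatives | ✓ | ✓ | ✓ | ✓ |
| $O(1)$ fits | ✓ | | ✓ | ✓ |
| Per-variable $p$-values | | ✓ | ✓ | ✓ |
| Negligible loss from splitting | ✓ | ✓ | | ✓ |

sPCM still uses folds. It answers the question of CZK in the sense that their first-order statistical cost can be made arbitrarily small.

Several ingredients have precedents. Duan et al. (2022) bet on a single treatment column that is revealed gradually while all outcomes are visible. Leave-one-chromosome-out analyses (Yang et al., 2014) share a fit across a group of variants. The identity between cumulative Bayes risk and mutual information is classical (Haussler and Opper, 1997). What is new here is that a bounded number of masked fits is both doubly robust and nearly lossless for all variables at once.

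### 1.5 Paper outline

Section 2 reviews tPCM and the optimal CRT. Section 3 defines sPCM and states its error control. Section 4 compares its power with that of the optimal CRT, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Background: tPCM and the optimal CRT

Let $\mathcal L$ be the law of $\boldsymbol X$. Write $P_jf=\mathbb E_{\mathcal L}[f\mid \boldsymbol X_{-j}]$, where any other arguments of $f$ are held fixed. Let $\widehat P_j$ be the same operator under an estimate $\widehat{\mathcal L}$. We treat these averages as exact; for discrete predictors they are finite sums. We write $[x]_b$ for $x$ clipped to $[-b,b]$.

### 2.1 Tower PCM

Given a regression fit $\widehat m$, tPCM standardizes the held-out sum of

$$(Y-\widehat P_j\widehat m)\,(\widehat m-\widehat P_j\widehat m). \tag{1}$$

One fit thus supplies both a residual and a test direction for every $j$.

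### 2.2 The optimal CRT

A *model-X test* of $H_j$ has the stated level under every null law with predictor law $\mathcal L$. Let $\mathbb P$ be a mixture of i.i.d. alternatives with this predictor law. Let $\mathbb Q$ be the law obtained from $\mathbb P$ by redrawing column $j$ from $\mathcal L(X_j\mid\boldsymbol X_{-j})$. Based on $n$ rows, the statistic of the optimal CRT is

$$\Lambda_n=\log\frac{d\mathbb P}{d\mathbb Q}.$$

Since $\mathbb Q$ is a mixture of i.i.d. null laws, every model-X test $\phi$ of level $\alpha'$ satisfies

$$\mathbb E_{\mathbb P}\,\phi\le \mathbb P(\Lambda_n>c)+\alpha'e^{c}\qquad\text{for all }c. \tag{2}$$

## 3 Cross-fitting with hidden columns: Staircase PCM

### 3.1 The staircase PCM algorithm

Let $n=K\nu$ with $K\ge2$, and divide the rows into $K$ folds of size $\nu$. Partition the variables into $M$ groups, independently of the data. For $k\ge2$ and a group $G$, the training set $D_{k,G}$ is as follows.

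| Rows | $Y$ | $\boldsymbol X_{-G}$ | $\boldsymbol X_G$ |
|---|---|---|---|
| Folds $1,\dots,k-1$ | present | present | present |
| Fold $k$ | omitted | omitted | omitted |
| Folds $k+1,\dots,K$ | present | present | missing |

A *learner* maps such a data set to a regression function $\widehat m(\boldsymbol x)$ and a residual function $\widehat\psi(y,\boldsymbol x)$. It may handle the missing entries in any way. The default residual is $y-\widehat m(\boldsymbol x)$. A learner that returns a predictive density $\widehat f$ can use its score $-\partial_y\log\widehat f(y\mid\boldsymbol x)$.

> **Algorithm 1: Staircase PCM**
>
> **Input:** data, folds, groups, $B\ge1$, $\tau\in(0,1/2]$, and an integer $J\ge1$. Put $\Gamma=\{(1+\tau)^l:l=-J,\dots,J\}$.
>
> 1. For $k=2,\dots,K$, fit $\widehat{\mathcal L}$ on folds $1,\dots,k-1$, or use $\mathcal L$ if it is known.
> 2. For each such $k$ and each group $G$, fit $(\widehat m,\widehat\psi)$ on $D_{k,G}$.
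> 3. For $j\in G$ and $\lambda\in\Gamma$, use these fits to form
> $$c_\lambda=\big[\lambda(\widehat m-\widehat P_j\widehat m)\big]_{1/(4B)},\quad \xi_\lambda=c_\lambda-\widehat P_jc_\lambda,\quad \widehat\psi_j=\widehat P_j[\widehat\psi]_B,\quad u_{jk\lambda}=\xi_\lambda\widehat\psi_j .$$
> 4. Return $p_j=\min(1,1/e_j)$, where
> $$e_j=\prod_{k=2}^K\ \frac1{2J+1}\sum_{\lambda\in\Gamma}\ \prod_{i\in\text{fold }k}\big(1+u_{jk\lambda}(\boldsymbol X_i,Y_i)\big)^{(1-\tau)^2}.$$

We always have $|u_{jk\lambda}|\le1/2$. With the default residual and no clipping, $u_{jk\lambda}$ is $\lambda$ times the product (1). Averaging over $\lambda$ undoes shrinkage in the fit. The exponent below one absorbs nuisance error.

### 3.2 Computational cost

sPCM uses $(K-1)M$ regression fits and at most $K-1$ fits of the predictor law. For a given variable, each row is scored by at most one fit. The numbers of predictions and conditional averages therefore have the same order as for tPCM. The grid $\Gamma$ adds only scalar operations.

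### 3.3 Type-I error control

Fix a null variable $j\in G$. In the next two conditions, expectations are over a fresh row with the fits held fixed. We call the fits for $(k,G)$ *$\rho$-accurate for $j$* if both conditions hold for every $\lambda\in\Gamma$.

**Rough accuracy of $\widehat{\mathcal L}$:**

$$\big|\mathbb E[\xi_\lambda\mid\boldsymbol X_{-j}]\big|\le\frac{\tau}{7K}\,\mathbb E[\xi_\lambda^2\mid\boldsymbol X_{-j}]^{1/2}\quad\text{a.s.} \tag{3}$$

**Small standardized bias:**

$$\mathbb E[u_{jk\lambda}]\le\rho\,\mathbb E[u_{jk\lambda}^2]^{1/2}. \tag{4}$$

If $\widehat{\mathcal L}=\mathcal L$, both conditions hold with $\rho=0$ for every learner. In general, suppose that $\mathbb E[\widehat\psi_j^2\mid\boldsymbol X_{-j}]\ge v>0$. Conditional independence and Cauchy–Schwarz give (4) with

$$\rho=\frac{E_{\mathcal L}\,E_m}{\sqrt v},\qquad E_{\mathcal L}=\max_\lambda\frac{\|\mathbb E[\xi_\lambda\mid\boldsymbol X_{-j}]\|_2}{\|\xi_\lambda\|_2},\qquad E_m=\|\mathbb E[\widehat\psi_j\mid\boldsymbol X_{-j}]\|_2 .$$

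For $Y,\widehat m\in[0,1]$ and the default residual, $E_m$ is the $L^2$ error of $\widehat P_j\widehat m$ as an estimate of $\mathbb E[Y\mid\boldsymbol X_{-j}]$. The conditions on $\widehat{\mathcal L}$ involve only the moments of $\xi_\lambda$. A uniform bound $\chi^2$ on the conditional chi-square divergence used by CZK bounds both $E_{\mathcal L}$ and the ratio in (3) by $\chi$.

**Theorem 1.** *Suppose $H_j$ holds and fix $\rho\ge0$. Let $\mathcal G_j$ be the event that all fits used for $j$ are $\rho$-accurate for $j$. For every learner and every response distribution,*

$$\mathbb E[e_j\mathbf 1_{\mathcal G_j}]\le\exp(4Kn\rho^2/\tau).$$

**Corollary 1.** *Let $\mathcal G$ be the intersection of the $\mathcal G_j$ over all null variables. The family-wise error rate of Bonferroni at level $q$ is at most*

$$q\exp(4Kn\rho^2/\tau)+\Pr(\mathcal G^c).$$

*The same bound holds for the false discovery rate of the e-BH procedure (Wang and Ramdas, 2022) applied to $(e_j)$.*

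The usual product rate $\rho=o(n^{-1/2})$ therefore suffices, however large $p$ is.

## 4 Equivalence of sPCM with the optimal CRT

### 4.1 Setting and assumptions

Let $Y=m(\boldsymbol X)+\varepsilon$ with independent noise $\varepsilon\sim N(0,1)$. The function $m$ is drawn from a prior $\Pi$, independently of the predictors, and $\mathbb E\,m(\boldsymbol X)^2<\infty$. The *Bayes learner* returns the posterior mean of $m$ and the score of the posterior predictive density. This one pair of functions serves every variable in the group.

Fix $j\in G$ and write $\Pi=(1-\pi)\Pi_0+\pi\Pi_1$, where $\pi\in(0,1]$ and $m$ does not depend on $x_j$ under $\Pi_0$. From now on $\mathbb P$ and $\mathbb E$ refer to $m\sim\Pi_1$. Decompose $m$ into a background and an effect,

$$m_0=P_jm,\qquad g=m-m_0 .$$

Fix a largest sample size $\bar n=K\bar\nu$, and let $\operatorname{avg}$ denote the average over $n\in\{K,2K,\dots,\bar n\}$. Four quantities enter the result.

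**Effect size.** We assume $\sup|g|\le\gamma$ under $\Pi_1$.

**Variance hidden by the mask.** Let $\kappa=\mathbb E\operatorname{Var}(m(\boldsymbol X)\mid\boldsymbol X_{-G},m)$.

**Coupling of effect and background.** With $I$ denoting mutual information, let

$$\Omega=\inf_{\tilde g}\Big\{I(\tilde g;m_0)+\bar n\,\mathbb E\big(g(\boldsymbol X)-\tilde g(\boldsymbol X)\big)^2\Big\}.$$

The infimum is over random functions $\tilde g$ determined by $m$ that satisfy $P_j\tilde g=0$ and $\sup|\tilde g|\le\gamma$.

**Error in the predictor law.** Let $\eta_n$ be the largest total variation distance between $\widehat{\mathcal L}(X_j\mid\boldsymbol x_{-j})$ and $\mathcal L(X_j\mid\boldsymbol x_{-j})$, over all folds and all $\boldsymbol x_{-j}$.

### 4.2 Main result

**Theorem 2.** *Suppose $\gamma\le1/(8B)$ and $(1+\tau)^J\ge1/(\pi\tau)$. Put*

$$\Delta=K\Big(\kappa+\gamma^2+\frac{\Omega+\log(1/\pi)}{\bar n}\Big).$$

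*For a universal constant $C$, sPCM with the Bayes learner satisfies*

$$\operatorname{avg}\mathbb E(\Lambda_n-\log e_j)_+\le C\bar n\gamma^2\Big(\frac1K+\tau+\frac1{B^2}+B^2\Delta^{1/4}\Big)+C\Omega+CK\log(2J+1)+8B\gamma\operatorname{avg}\mathbb E[n\eta_n].$$

The dimension $p$ does not appear, and neither does the error in estimating $m_0$. We now specialize to small levels such as $\alpha=q/p$.

**Corollary 2.** *For all $A\ge1$ and $\zeta\in(0,1)$, there are $K,M,B,\tau$, depending only on $A$ and $\zeta$, with the following property. Consider any sequence of problems in which $\ell=\log(1/\alpha)\to\infty$, $\ell=o(\bar n)$, and*

$$\bar n\gamma^2\le A\ell,\quad \log\frac1\pi\le A\ell,\quad \kappa\le\frac AM+o(1),\quad \Omega=o(\ell),\quad \operatorname{avg}\mathbb E[n\eta_n]=o(\sqrt{\bar n\ell}). \tag{5}$$

*Let $\beta_n^*$ be the highest power of any model-X test of level $\alpha^{1+\zeta}$ based on $n$ rows. Then sPCM with the Bayes learner and $J=\lceil\ell^2\rceil$ satisfies*

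$$\limsup\ \operatorname{avg}\big(\beta_n^*-\mathbb P(p_j\le\alpha)\big)_+\le\zeta .$$

The average over $n$ allows for priors whose learning curves jump at particular sample sizes. It can be removed at a small cost. Apply the corollary with $\zeta^2$ in place of $\zeta$, and run sPCM on a uniformly random multiple of $K$ rows between $(1-\zeta)\bar n$ and $\bar n$. Its power is then at least that of every level $\alpha^{1+\zeta}$ test on $(1-\zeta)\bar n$ rows, minus $\zeta+o(1)$.

An exact Bayes learner is not essential. Suppose $\mathcal L$ is known, and another learner produces, for some choice of $\lambda$ determined by its training set, functions $u_{jk\lambda}$ within distance $a\gamma$ of the functions $u_k^*$ in Lemma 5, in the norm used there. The proof then gives Theorem 2 with an extra term $C\bar n\gamma^2a^2$.

### 4.3 Examples satisfying the assumptions

The first condition in (5) places the effect at the Bonferroni detection scale. The second allows polynomially rare signals. The last holds if $\mathcal L$ is known or if $\mathbb E\eta_n=O(n^{-1/2})$.

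For the other two conditions, assign the variables to groups independently and uniformly at random. The bound in Theorem 2 is concave in $\kappa$, so it suffices to bound the mean of $\kappa$.

**Example 1 (correlated predictors, arbitrary prior).** Suppose $g$ lies in a fixed $d$-dimensional space. Take $\tilde g$ to be the nearest point of a sup-norm net of radius $\bar n^{-1/2}$. The volume bound gives

$$\Omega\le d\log(1+2\gamma\sqrt{\bar n})+1,$$

which is $o(\ell)$ when $d=o(\ell/\log\ell)$. A linear model with bounded predictors has $d=1$. Its mean $\kappa$ is at most $\|\operatorname{Cov}\boldsymbol X\|_{\mathrm{op}}\,\mathbb E(\beta_j^2+\|\beta\|^2/M)$. No sparsity or prior independence is needed.

**Example 2 (nonparametric interactions).** Suppose the predictors are independent and the functional ANOVA components of $m$ are independent under $\Pi$. Let $\Pi_1$ be $\Pi$ conditioned on $g\ne0$. Then $g$ is independent of $m_0$, so $\Omega=0$ for every variable, whatever the dimension of its effect. If interactions have order at most $d$, the Efron–Stein inequality bounds the mean of $\kappa$ by $\gamma^2+d\,\mathbb E\,m(\boldsymbol X)^2/M$.

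### 4.4 Past rows are not enough

A *forward test* rejects when $\prod_{i\le n}(1+u_i(\boldsymbol X_i,Y_i))\ge1/\alpha$, where $u_i\ge-1$ is determined by rows $1,\dots,i-1$ and $P_ju_i=0$. This class includes betting after a single split and betting with a refit after every row.

**Proposition 1.** *For each $a\in(0,1/2)$ there is a sequence of linear models, with $\alpha=q/p$, that satisfies (5) for some $A$ and every fixed $M$, and has the following property. For $(1-a)\bar n\le n\le\bar n$, some model-X test of level $\alpha^2$ has power tending to one, while every forward test of level $\alpha$ has power at most $25a+o(1)$.*

By Corollary 2, sPCM has power arbitrarily close to one at most of these sample sizes.

## 5 Discussion

Deleting one group of columns from the later folds makes cross-fitting valid for any learner. It costs little power because the later folds are needed mainly to learn the background, to which one small group contributes little.

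Theorem 1 makes no assumption on the response model. Theorem 2 is narrower. It concerns Gaussian noise, power averaged over a prior, and learners close to Bayes. It is sharp only to first order in $\log(1/\alpha)$, and its constants are not optimized. It does not cover high-dimensional effects that are largely determined by the background. Optimality for other response models and the practical choice of $K$ and $M$ remain open, and we have not assessed the method numerically.

## References

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *JRSS B* 80.

Chakraborty, A., Zhang, J. and Katsevich, E. (2024). Doubly robust and computationally efficient high-dimensional variable selection. arXiv:2409.09512.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

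Duan, B., Ramdas, A. and Wasserman, L. (2022). Interactive rank testing by betting. *CLeaR*.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

Grünwald, P., Henzi, A. and Lardy, T. (2024). Anytime-valid tests of conditional independence under model-X. *JASA* 119.

Guo, F. R. and Shah, R. D. (2025). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. *JRSS B* 87.

Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics* 25.

Katsevich, E. and Ramdas, A. (2022). On the power of conditional independence testing under model-X. *Electronic Journal of Statistics* 16.

Liu, M., Katsevich, E., Janson, L. and Ramdas, A. (2022). Fast and powerful conditional randomization testing via distillation. *Biometrika* 109.

Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. *Annals of Statistics* 52.

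Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Matematicheskii Sbornik* 72.

Reyero-Lobo, A., Meziu, M., Arias, S. U. and Grünwald, P. (2026). Sequential conditional independence testing with machine learning models. arXiv:2610.11388.

Reyero-Lobo, A., Thirion, B. and Neuvial, P. (2026). Semi-knockoffs: a model-agnostic conditional independence testing method with finite-sample guarantees. arXiv:2601.23124.

Shaer, S., Maman, G. and Romano, Y. (2023). Model-X sequential testing for conditional independence via testing by betting. *AISTATS*.

Tansey, W., Veitch, V., Zhang, H., Rabadan, R. and Blei, D. M. (2022). The holdout randomization test for feature selection in black box models. *JCGS* 31.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *JRSS B* 84.

Yang, J., Zaitlen, N. A., Goddard, M. E., Visscher, P. M. and Price, A. L. (2014). Advantages and pitfalls in the application of mixed-model association methods. *Nature Genetics* 46.

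## Appendix: Proofs

Fix $j\in G$, and write $X=X_j$ and $Z=\boldsymbol X_{-j}$. A *masked* row consists of $(\boldsymbol X_{-G},Y)$. The letter $C$ denotes universal constants.

### A.1 Proof of results in Section 3

**Proof of Theorem 1.** Condition on any internal randomness of the learners. Whenever the fits for a fold are not $\rho$-accurate, replace its $\xi_\lambda$ by zero. This change depends only on those fits and leaves $e_j$ unchanged on $\mathcal G_j$. We may therefore assume that (3) and (4) always hold.

Expanding the product writes $e_j$ as an average over $(\lambda_2,\dots,\lambda_K)\in\Gamma^{K-1}$. Fix one such vector, and let $u_i$ be the resulting value for row $i$. For the fits of a given fold, put $\mu=P_j\xi_\lambda$, $\sigma^2=P_j\xi_\lambda^2$ and

$$b(Y,Z)=(1-\tau)\widehat\psi_j\mu-\tau\widehat\psi_j^2\sigma^2/8 .$$

Let $S_k$ be the sum of $b(Y_i,Z_i)$ over fold $k$.

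*The martingale.* For $|u|\le1/2$, Taylor's theorem gives

$$(1+u)^{1-\tau}\le1+(1-\tau)u-\tau u^2/8.$$

Condition on all $(Y_i,Z_i)$. Under $H_j$, the $X_i$ are then independent with laws $\mathcal L(\cdot\mid Z_i)$. The fits for fold $k$ depend on them only through earlier folds. Given those folds as well, $(1+u_i)^{1-\tau}$ has mean at most $1+b\le e^b$. Hence

$$W=\prod_i(1+u_i)^{1-\tau}\prod_ke^{-S_k}\quad\text{satisfies}\quad\mathbb EW\le1 .$$

*The drift.* Put $t=K/\tau$, $x=t(1-\tau)\widehat\psi_j\mu$ and $y=\widehat\psi_j^2\sigma^2/8$. Then $tb=x-Ky$ and $0\le y\le1/32$. Condition (3) gives $x^2\le8y/49$. Therefore

$$e^{tb}\le e^{x-y}\le1+x-y+2x^2+2y^2\le1+x-y/2 .$$

Now condition only on the fits for fold $k$, which are independent of that fold. Let $s^2$ be the conditional mean of $u_i^2$. Under $H_j$, the conditional mean of $y$ is $s^2/8$, and by (4) that of $x$ is at most $t\rho s$. So $e^{tb}$ has conditional mean at most

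$$1+t\rho s-s^2/16\le1+4t^2\rho^2 .$$

The rows of the fold are independent, so $\mathbb Ee^{tS_k}\le\exp(4t^2\rho^2\nu)$.

*Combining the two.* We have

$$\prod_i(1+u_i)^{(1-\tau)^2}=W^{1-\tau}\prod_{k=2}^K\big(e^{tS_k}\big)^{\tau(1-\tau)/K}.$$

The exponents on the right sum to at most one. Hölder's inequality bounds the expectation by $\exp(4\tau t^2\rho^2\nu)=\exp(4Kn\rho^2/\tau)$. ∎

**Proof of Corollary 1.** The indicator of a false Bonferroni rejection is at most $(q/p)\sum_{j\text{ null}}e_j$. If e-BH makes $r$ rejections, each has $e_j\ge p/(qr)$, so its false discovery proportion obeys the same bound. Take expectations on $\mathcal G$, and use the bound one on $\mathcal G^c$. ∎

### A.2 Proof of results in Section 4

Fix an admissible $\tilde g$ and put $\delta^2=\mathbb E(g-\tilde g)^2$. We prove Theorem 2 with $\Omega=I(\tilde g;m_0)+\bar n\delta^2$, assumed finite, and then take the infimum. Define the increasing concave function

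$$\omega(x)=B^2\min(x,1)^{1/4}+B^{-2}.$$

Note that $\gamma^2\le\omega(0)$.

A *training field* $\mathcal F$ is generated by some rows, possibly with columns deleted, and possibly by $\tilde g$. Let $(X,Z,Y)$ be a further row, with noise $\varepsilon$. Let $X'$ be drawn from $\mathcal L(\cdot\mid Z)$, independently of everything else given $Z$. For a random function $u$, put $\|u\|^2=\mathbb E\,u(X',Z,Y)^2$. We use the following objects.

- A *bet* is an $\mathcal F$-measurable function $u(x,z,y)\ge-1$ with $P_ju=0$.
- $1+r_{\mathcal F}$ is the density of $X$ given $(Y,Z,\mathcal F)$, relative to $\mathcal L(\cdot\mid Z)$.
- $\mathcal E(\mathcal F)=\mathbb E\log(1+r_{\mathcal F}(X,Z,Y))=I(X;Y,\mathcal F\mid Z)$. We write $\mathcal E(a,b)$ when $\mathcal F$ consists of $a$ complete and $b$ masked rows.
- $f_{\mathcal F}$ is the density of $Y$ given $(Z,\mathcal F)$. It is a location mixture of the standard normal density $\varphi$. Its score is $\psi_{\mathcal F}=-(\log f_{\mathcal F})'(Y)=\mathbb E[\varepsilon\mid Y,Z,\mathcal F]$.

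We repeatedly use the Gaussian channel bound $I(U;U+\varepsilon)\le\operatorname{Var}(U)/2$.

#### A.2.1 Auxiliary lemmas

**Lemma 1 (bets).**

(i) *$\mathcal E(\mathcal F)$ increases with $\mathcal F$ and is at most $\gamma^2/2$.*

(ii) *Every bet satisfies $\mathbb E\log(1+u(X,Z,Y))\le\mathcal E(\mathcal F)$. If $u\ge-1/2$, the gap is at most $2\|r_{\mathcal F}-u\|^2$.*

(iii) *If $\tilde g$ is $\mathcal F$-measurable, then $\|r_{\mathcal F}-\tilde g\psi_{\mathcal F}\|\le\delta+C\gamma^2$.*

*Proof.* Part (i) follows from data processing and $I(X;Y\mid Z,m)\le\gamma^2/2$. The gap in (ii) is an expected Kullback–Leibler divergence. It is nonnegative and at most the corresponding chi-square divergence.

For (iii), let $1+r_m$ be the density of $X$ given $(Y,Z,m)$. It equals $e^a/P_je^a$, where $a=g\,(Y-m_0)-g^2/2$. Since $|Y-m_0-\varepsilon|\le\gamma$,

$$e^a=1+g\varepsilon+O(\gamma^2e^{2|\varepsilon|}).$$

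Also $P_jg=0$, so Jensen's inequality gives $P_je^a\ge e^{-\gamma^2/2}$. It follows that $|r_m-g\varepsilon|\le C\gamma^2e^{3|\varepsilon|}$, and hence $\|r_m-\tilde g\varepsilon\|\le\delta+C\gamma^2$. Conditional expectation given $(X',Y,Z,\mathcal F)$ is a contraction. It maps $r_m$ to $r_{\mathcal F}$ and $\tilde g\varepsilon$ to $\tilde g\psi_{\mathcal F}$. ∎

**Lemma 2 (scores).** *Let $f_1,f_2$ be location mixtures of $\varphi$, with scores $\psi_l=-f_l'/f_l$. Let $T=\|f_1-f_2\|_1$. Then*

$$\int f_1\,(\psi_1-[\psi_2]_B)^2\le C(B^2\sqrt T+B^{-2}).$$

*Proof.* Each score is a conditional mean of a standard normal variable. Thus $\int f_l\psi_l^2\le1$ and $\int f_l\psi_l^4\le3$, which gives $\int f_1(\psi_1-[\psi_1]_B)^2\le3B^{-2}$.

Put $f=f_1-f_2$. We have $\|f''\|_1\le2\|\varphi''\|_1\le2$. Taylor's formula with step $h$ gives $\|f'\|_1\le2T/h+h$, so $\|f'\|_1\le3\sqrt T$. The identities

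$$f_2(\psi_1-\psi_2)=-f'-f\psi_1,\qquad f_1(\psi_1-\psi_2)=-f'-f\psi_2$$

imply

$$\min(f_1,f_2)\,|\psi_1-\psi_2|\le|f'|+f_+|\psi_1|+f_-|\psi_2| .$$

Since $f_+\le f_1$ and $f_-\le f_2$, Cauchy–Schwarz bounds the integral of the right side by $5\sqrt T$. Hence

$$\int f_1([\psi_1]_B-[\psi_2]_B)^2\le4B^2T+10B\sqrt T.$$

Finally, $T\le2$ and $B\ge1$. ∎

The next lemma shows that masking barely changes the predictive law at a typical sample size, whatever the prior. Let $\mathcal F_t^-$ be generated by $t$ masked rows. Let $\mathcal F_t^+$ be generated by the same rows in full, together with $\tilde g$. Put

$$d(t)=I(Y;\mathcal F_t^+\mid Z,\mathcal F_t^-).$$

**Lemma 3 (area between learning curves).**

(i) *$\sum_{t<\bar n}d(t)\le\bar n(\kappa+\gamma^2)/2+\Omega$.*

(ii) *If $\mathcal F_t^-\subseteq\mathcal F\subseteq\mathcal F'\subseteq\mathcal F_t^+$ and $\tilde g$ is $\mathcal F'$-measurable, then*

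$$\|r_{\mathcal F'}-\tilde g\,[\psi_{\mathcal F}]_B\|^2\le C\delta^2+C\gamma^2\omega(d(t)).$$

*Proof.* Let $H$ denote differential entropy. All the entropies below are finite, because $Y$ has finite variance and independent Gaussian noise. We have

$$d(t)=H(Y\mid Z,\mathcal F_t^-)-H(Y\mid Z,\mathcal F_t^+)\le H(Y\mid\boldsymbol X_{-G},\mathcal F_t^-)-H(Y\mid\boldsymbol X,\mathcal F_t^+).$$

Let $\mathbf Y$ and $\mathbf X$ collect $\bar n$ rows. Predictors of later rows are independent of $m$ and of earlier rows. The chain rule therefore gives

$$\sum_{t<\bar n}d(t)\le H(\mathbf Y\mid\mathbf X_{-G})-H(\mathbf Y\mid\mathbf X,\tilde g)=I(\mathbf Y;\mathbf X_G\mid\mathbf X_{-G})+I(\mathbf Y;\tilde g\mid\mathbf X).$$

As $m$ is independent of $\mathbf X$, the first term is at most $I(\mathbf Y;\mathbf X_G\mid\mathbf X_{-G},m)\le\bar n\kappa/2$. The second is at most

$$I(\tilde g;m_0)+I(\mathbf Y;m\mid\mathbf X,m_0)\le\Omega+\bar n\gamma^2/2.$$

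For (ii), note that $\mathbb E\,\mathrm{KL}(f_{\mathcal F'}\|f_{\mathcal F})=I(Y;\mathcal F'\mid Z,\mathcal F)\le d(t)$. Lemma 2, with Pinsker's and Jensen's inequalities, gives $\|\psi_{\mathcal F'}-[\psi_{\mathcal F}]_B\|^2\le C\omega(d(t))$. Combine this with Lemma 1(iii). ∎

Put $V(n)=\mathbb E\Lambda_n=I(X_{1:n};Y_{1:n}\mid Z_{1:n})$. This is the divergence between the laws of $n$ rows under $\mathbb P$ and $\mathbb Q$, so it increases with $n$. Conditioning on $m$ shows that $V(n)\le n\gamma^2/2$.

**Lemma 4 (cost of hiding a whole group).** *For $1\le N\le\bar n$,*

$$V(N)\le\sum_{i=1}^N\mathcal E(i-1,N-i)+C\Omega+CN\gamma^2\omega(d(N-1)).$$

*Proof.* Let $\mathcal A=(Y_{1:N},Z_{1:N})$. Let $\psi_i$ be the clipped score $[\psi_{\mathcal F}]_B$ at row $i$, where $\mathcal F$ consists of the masked versions of the other $N-1$ rows. Each $\psi_i$ is a function of $\mathcal A$. For a possible value $h$ of $\tilde g$, define

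$$R_{h,i}=\prod_{l\le i}\big(1+h(X_l,Z_l)\psi_l\big),\qquad R_i=\int R_{h,i}\ \mathbb P(\tilde g\in dh).$$

Given $\mathcal A$, both $R_{h,N}$ and $R_N$ are densities for $X_{1:N}$ relative to $\bigotimes_i\mathcal L(\cdot\mid Z_i)$.

For $l\le i$, the score $\psi_l$ uses rows after $i$ only in masked form, and it does not use $X_i$. Thus $R_i/R_{i-1}-1$ is a bet on row $i$, based on $i-1$ complete and $N-i$ masked rows. Lemma 1(ii) gives

$$\mathbb E\log R_N\le\sum_{i=1}^N\mathcal E(i-1,N-i). \tag{6}$$

Next, $V(N)-\mathbb E\log R_N$ is the expected divergence of the law of $X_{1:N}$ given $\mathcal A$ from the law with density $R_N$. Adjoining $\tilde g$ to the first law and the mixing variable $h$ to the second can only increase this divergence. The chain rule and Lemma 1(ii) then give

$$V(N)-\mathbb E\log R_N\le I(\tilde g;\mathcal A)+2\sum_{i=1}^N\|r_{\mathcal F_i}-\tilde g\psi_i\|^2. \tag{7}$$

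Here $\mathcal F_i$ consists of $\tilde g$, the complete rows before $i$, and the rows after $i$ with only column $j$ deleted. Lemma 3(ii), with $t=N-1$, bounds each squared norm by $C\delta^2+C\gamma^2\omega(d(N-1))$.

It remains to bound $I(\tilde g;\mathcal A)$. Given $(m,Z)$, the chi-square divergence of the law of $Y$ from $N(m_0(Z),1)$ is

$$\mathbb E\big[e^{g(X,Z)g(X',Z)}\mid m,Z\big]-1\le\gamma^4,$$

because $P_jg=0$. Hence

$$I(\tilde g;\mathcal A)\le I(\tilde g;m_0)+I(m;\mathcal A\mid m_0)\le\Omega+N\gamma^4.$$

Adding (6) and (7) proves the lemma. ∎

We now identify a good choice of $\lambda$. Let $n=K\nu$ and $N=(K-1)\nu$. Let $\mathcal F$ be generated by $D_{k,G}$, which has $N$ rows. Put $\widehat g=\mathbb E[g\mid\mathcal F]$, and let $w$ be the posterior weight of $\Pi_1$ under $\Pi$. Since $g=0$ under $\Pi_0$, the Bayes learner satisfies

$$\widehat m-P_j\widehat m=w\widehat g .$$

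Let $\lambda_k$ be the largest point of $\Gamma$ not exceeding $1/w$. Put $s=\lambda_kw\le1$, and define the bet

$$u_k^*=s\,\widehat g\,P_j[\widehat\psi]_B .$$

Let $f^1$ and $f^\Pi$ be the predictive densities of $Y$ given $(X,Z,\mathcal F)$ under $\Pi_1$ and $\Pi$. Put $d_k'(\nu)=\mathbb E\,\mathrm{KL}(f^1\|f^\Pi)$.

**Lemma 5 (the Bayes learner).** *For $k\ge2$, we have $\sum_\nu d_k'(\nu)\le\log(1/\pi)$ and*

$$\|r_{\mathcal F}-u_k^*\|^2\le C\delta^2+C\gamma^2\big\{\tau+\omega(d(N))+\omega(d_k'(\nu)+\gamma^2)\big\}.$$

*Proof.* In law, the training set for $\nu+1$ is obtained from that for $\nu$ by adding $k-1\ge1$ complete rows and $K-k$ masked rows. The $d_k'(\nu)$ are therefore distinct terms in a chain rule for the divergence between the data laws under $\Pi_1$ and $\Pi$. This divergence is at most $\log(1/\pi)$, since $\Pi\ge\pi\Pi_1$.

For the second claim, put $\psi^\circ=[\psi_{\mathcal F}]_B$. Its conditional second moment given $(X',Z,\mathcal F)$ is at most one. We pass from $r_{\mathcal F}$ to $u_k^*$ in four steps.

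*Step 1.* Apply Lemma 3(ii) with $\mathcal F'=\mathcal F\vee\sigma(\tilde g)$, and take conditional expectations given $(X',Y,Z,\mathcal F)$. With $\bar g=\mathbb E[\tilde g(X',Z)\mid X',Y,Z,\mathcal F]$, this gives

$$\|r_{\mathcal F}-\bar g\psi^\circ\|^2\le C\delta^2+C\gamma^2\omega(d(N)).$$

*Step 2.* The difference between $\bar g$ and $\mathbb E[\tilde g\mid\mathcal F]$ is at most $2\gamma$ times the total variation distance between the laws of $\tilde g$ given $(Y,Z,\mathcal F)$ and given $\mathcal F$. Now $Z$ is independent of $(\tilde g,\mathcal F)$, and $I(\tilde g;Y\mid Z,\mathcal F)\le d(N)$. Pinsker's inequality yields

$$\|(\bar g-\mathbb E[\tilde g\mid\mathcal F])\psi^\circ\|^2\le4\gamma^2B^2\min(d(N),1).$$

Jensen's inequality gives $\|(\mathbb E[\tilde g\mid\mathcal F]-\widehat g)\psi^\circ\|^2\le\delta^2$.

*Step 3.* Bayes' formula gives $\mathbb E[1/w]\le1/\pi$. Hence $1/w\le(1+\tau)^J$ except with probability $\tau$, and on that event $s\ge1-\tau$. Therefore

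$$\|(1-s)\widehat g\psi^\circ\|^2\le2\tau\gamma^2.$$

*Step 4.* Since $|g|\le\gamma$, we have $\|f^1(\cdot\mid X',Z)-f_{\mathcal F}\|_1\le2\gamma$. Thus

$$\mathbb E\|f^\Pi(\cdot\mid X',Z)-f_{\mathcal F}\|_1\le\sqrt{2d_k'(\nu)}+2\gamma .$$

The function $\widehat\psi$ is the score of $f^\Pi$. Lemma 2, followed by Jensen's inequality over $X'$, gives

$$\|P_j[\widehat\psi]_B-\psi^\circ\|^2\le C\omega(d_k'(\nu)+\gamma^2).$$

As $|s\widehat g|\le\gamma$, the triangle inequality completes the proof. ∎

#### A.2.2 Proof of main results

**Proof of Theorem 2.** Define

$$e^*=\prod_{k=2}^K\ \prod_{i\in\text{fold }k}\big(1+u_k^*(\boldsymbol X_i,Y_i)\big)^{(1-\tau)^2}.$$

*Reduction to $e^*$.* At $\lambda=\lambda_k$, we have $\lambda(\widehat m-\widehat P_j\widehat m)=s(\widehat g-\widehat P_j\widehat g)$. Its absolute value is at most $2\gamma\le1/(4B)$, so it is not clipped. Moreover,

$$|\widehat P_j\widehat g|\le2\gamma\eta_n,\qquad|(\widehat P_j-P_j)[\widehat\psi]_B|\le2B\eta_n.$$

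Hence $|u_{jk\lambda_k}-u_k^*|\le4B\gamma\eta_n$. Both functions are at least $-1/2$, so

$$\log e_j\ge\log e^*-K\log(2J+1)-8B\gamma n\eta_n. \tag{8}$$

*Reduction to expectations.* Under $\mathbb Q$, condition on all $(Y_i,Z_i)$ and reveal column $j$ one fold at a time. Each $u_k^*$ is then predictable and centered, so $\mathbb E_{\mathbb Q}e^*\le1$. Equivalently, $U=\Lambda_n-\log e^*$ satisfies $\mathbb Ee^{-U}\le1$. Since $U_-\le e^{-U}$,

$$\mathbb EU_+\le V(n)-\mathbb E\log e^*+1. \tag{9}$$

*The staircase.* Let $\mathcal E_k=\mathcal E((k-1)\nu,(K-k)\nu)$. Suppose $(k-2)\nu<i\le(k-1)\nu$. Deleting entries from $D_{k,G}$ produces $i-1$ complete and $N-i$ masked rows, so $\mathcal E(i-1,N-i)\le\mathcal E_k$. Lemma 4 now gives

$$V(N)\le\nu\sum_{k=2}^K\mathcal E_k+C\Omega+Cn\gamma^2\omega(d(N-1)). \tag{10}$$

By Lemma 1, the exponent $(1-\tau)^2$ costs at most $\tau\gamma^2$ per row in expectation. Lemmas 1(ii) and 5 therefore yield

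$$\mathbb E\log e^*\ge\nu\sum_{k=2}^K\mathcal E_k-C\Omega-C\nu\gamma^2\sum_{k=2}^K\big\{\tau+\omega(d(N))+\omega(d_k'(\nu)+\gamma^2)\big\}. \tag{11}$$

*Averaging over the sample size.* By Lemmas 3(i) and 5, each of $d(N-1)$, $d(N)$ and $d_k'(\nu)+\gamma^2$ has average at most $\Delta$ over $\nu=1,\dots,\bar\nu$. By concavity, each $\omega$ term in (10) and (11) has average at most $\omega(\Delta)$.

It remains to bound $V(n)-V(N)$. An integer $t\le\bar n$ lies in $((K-1)\nu,K\nu]$ for at most $\bar\nu/(K-1)+1$ values of $\nu$. Summing the nonnegative increments of $V$ gives

$$\operatorname{avg}\{V(n)-V(N)\}\le V(\bar n)\Big(\frac1{K-1}+\frac1{\bar\nu}\Big)\le\frac{\bar n\gamma^2}{K}+K .$$

Combining this with (8)–(11) proves the theorem. ∎

**Proof of Corollary 2.** Apply (2) with $\alpha'=\alpha^{1+\zeta}$ and $c=(1+\zeta/2)\ell$. Markov's inequality gives

$$\beta_n^*-\mathbb P(p_j\le\alpha)\le\frac{2\,\mathbb E(\Lambda_n-\log e_j)_+}{\zeta\ell}+\alpha^{\zeta/2}.$$

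For fixed $K,M,B,\tau$, the hypotheses of Theorem 2 hold eventually. By (5), the average of the right side has limit superior at most

$$\frac{CA}{\zeta}\Big(\frac1K+\tau+\frac1{B^2}+B^2\Big(\frac{KA}M\Big)^{1/4}\Big).$$

Choose $K$, $1/\tau$ and $B$ large, and then $M$ large, to make this at most $\zeta$. ∎

**Proof of Proposition 1.** Let the predictors be independent uniform signs, with known law, and let $p/\bar n\to t_0=1-2a$. Take

$$m=\gamma X+\beta^\top Z,\qquad \beta\sim N(0,(S/p)\,\mathrm{Id}),\qquad \bar n\gamma^2=5\ell/a,$$

where the constant $S$ is chosen below. Here $\pi=1$ and $\Omega=\eta_n=0$. Groups of nearly equal size give $\kappa\le S/M+o(1)$, so (5) holds.

*A powerful test.* Let $R$ be the residual of $Y_{1:n}$ after projection on the columns of $Z_{1:n}$. Reject when $X_{1:n}^\top R>2\sqrt\ell\,\|R\|_2$. By Hoeffding's inequality, this model-X test has level $\alpha^2$. The residual space has dimension $r\ge n-p\ge(a-o(1))\bar n$. Chebyshev's inequality gives

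$$X_{1:n}^\top R/\|R\|_2=(1+o_p(1))\gamma\sqrt r+O_p(1).$$

Since $\gamma^2r\ge(5-o(1))\ell$, the power tends to one.

*Forward tests.* Given $i-1$ complete rows and $Z_i$, the variable $Y_i-\gamma X_i$ is Gaussian and independent of $X_i$. Its precision is the last diagonal entry of $\Sigma_i^{-1}$, where $\Sigma_i=\mathrm{Id}+(S/p)Z_{1:i}Z_{1:i}^\top$. Exchangeability and the Gaussian channel bound give

$$\mathcal E(i-1,0)\le\frac{\gamma^2}{2i}\,\mathbb E\operatorname{tr}\Sigma_i^{-1}.$$

When $i/\bar n\to t>0$, the spectrum of $Z_{1:i}Z_{1:i}^\top/p$ converges to a law $\mu_t$ with mass $(1-t_0/t)_+$ at zero (Marchenko and Pastur, 1967). Hence

$$i^{-1}\mathbb E\operatorname{tr}\Sigma_i^{-1}\to\int(1+Sx)^{-1}\mu_t(dx).$$

As $S\to\infty$, this limit decreases to $(1-t_0/t)_+$, whose integral over $(0,1]$ is at most $4a^2$. By dominated convergence, we can fix $S$ so that

$$\sum_{i\le\bar n}\mathcal E(i-1,0)\le\frac{\bar n\gamma^2}{2}(5a^2+o(1))=(12.5a+o(1))\ell .$$

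Let $e^\circ$ be the product of the factors $1+r_{\mathcal F}$, where $\mathcal F$ consists of the past rows. Every forward product $e$, including $e=1$, satisfies $\mathbb E[e/e^\circ]\le1$. As in (9), it follows that $\mathbb E(\log e^\circ)_+\le\mathbb E\log e^\circ+1$. Therefore

$$\mathbb P(e\ge1/\alpha)\le\mathbb P(\log e^\circ\ge\ell/2)+\sqrt\alpha\le25a+o(1).\qquad∎$$
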